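# Noise-Injected SGD for ReLU Networks on Linearly Separable Data: Width-Free Optimality, a Sharp Noise Threshold, and Generalization

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic gradient descent (SGD) can stall when training a ReLU network, even on linearly separable data. Wang, Giannakis, and Chen repaired this by adding Gaussian noise to some of the ReLU activity indicators. For $k$ hidden neurons and margin $1/B$, their bound on the number of non-zero updates scales as $k^2B^2$, while their lower bound scales as $B^2$. This paper closes the gap without changing the algorithm. Above an explicit noise level, the algorithm reaches a global minimum at the Perceptron rate, with no dependence on the width. For balanced output weights, the bound is optimal up to an absolute constant, simultaneously in the margin, width, step size, and initialization radius. The required noise level is also determined up to an absolute constant. With too little noise, training can take exponentially many passes, and the factor $k^2$ can occur. The upper bound extends to sign-consistent networks of any depth, and the trained network attains the minimax test error for large-margin data.

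## 1 Introduction

Linearly separable data offer a clean test of whether a non-convex model is harder to train than a linear one. If the inputs lie in the unit ball and have margin $1/B$, the Perceptron stops after at most $B^2$ updates [9]. A two-layer leaky ReLU network obeys a similar bound at every width [2]. A ReLU network can fail altogether, because a sample that activates no neuron produces no gradient.

Wang, Giannakis, and Chen [10] overcame this by randomly perturbing the activity indicators of the neurons whose output weight agrees in sign with the label. Take $k$ output weights of equal magnitude, half of each sign, and zero initialization. Let $\lambda=\eta\|\mathbf v\|^2$, where $\eta$ is the step size and $\mathbf v$ is the output weight vector. Their main theorem bounds the number of non-zero updates by
$$k^2B^2(1+2/\lambda),$$
and their lower bound is $B^2/\lambda$. They interpret the gap as the cost of escaping bad critical points, and infer that ReLU networks need more samples than leaky ReLU networks in the worst case.

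We show that, with enough noise, the worst-case complexity of their algorithm is
$$\Theta\big(B^2(1+1/\lambda)\big).$$
The contributions are as follows.

- **c1)** A high-probability bound for arbitrary output weights, step size, initialization, and data order, which removes the factor $k^2$ above. It counts every iteration with positive loss, so it also controls the running time (Theorem 1).
- **c2)** Lower bounds showing that the rate and the noise requirement are both sharp, together with the order of the worst-case number of updates at low noise (Propositions 1 and 2, Theorems 2 and 3).
- **c3)** An extension to a class of multilayer ReLU networks, a direction left open in [10] (Theorem 4).
- **c4)** A test error of $O((B^2+\log(1/\delta))/n)$ from $n$ samples, in place of $O(k^2B^2\log(n/\delta)/n)$ (Theorem 5).

Section 2 discusses earlier work, and Section 3 sets up the problem. Section 4 contains the optimization results, Section 5 treats generalization, and Section 6 concludes. All proofs are in the Appendix.

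*Notation:* Vectors and matrices are boldface. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $\|\cdot\|_F$ the Frobenius norm. We write $\sigma(z)=\max\{0,z\}$, and $Q(u)$ for the probability that a standard Gaussian exceeds $u$. Logarithms are natural.

## 2 Related Work

Brutzkus et al. [2] carried the Perceptron argument over to two-layer leaky ReLU networks. Later work treated adversarial label noise [4] and benign overfitting [8]. These guarantees rely on a positive leak and become vacuous as it tends to zero.

For ReLU activations, Ji and Telgarsky [7] and Chen et al. [3] analyze unmodified gradient methods on shallow and deep networks. They need random initialization and a width that grows as the margin shrinks. Our results allow any initialization and as few as two neurons, but concern the noise-injected method.

The closest works are [10] and its follow-up by Yang, Sadeghi, Wang, and Sun [11]. The latter introduces a modified loss, bounds the iterations that (S)GD needs on it, and applies classical compression bounds. We claim no priority for width-free guarantees under modified losses. Our subject is the algorithm of [10] itself and its dependence on the noise level.

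Several of our tools are borrowed. Tracking the distance to a scaled separator is standard, and is used for networks in [4], [7]. Lemma 1 below sharpens [10, Lemma 1] by keeping a term that is discarded there. The orthonormal hard instance comes from [2], [10]. The generalization proof uses the stable compression argument of Bousquet et al. [1], which Hanneke and Kontorovich [6] applied to the Perceptron.

## 3 Problem Formulation

Let $\mathcal S=\{(\mathbf x_i,y_i)\}_{i=1}^n$, with $\mathbf x_i\in\mathbb R^d$, $\|\mathbf x_i\|\le1$, and $y_i\in\{\pm1\}$. We call $\mathcal S$ *$B$-separable* if some $\boldsymbol\omega^*$ with $\|\boldsymbol\omega^*\|\le B$ satisfies $y_i\mathbf x_i^\top\boldsymbol\omega^*\ge1$ for all $i$. This forces $B\ge1$. The network and its hinge loss are
$$f(\mathbf x;\mathbf W)=\sum_{j=1}^kv_j\sigma(\mathbf w_j^\top\mathbf x),\qquad L_{\mathcal S}(\mathbf W)=\frac1n\sum_{i=1}^n\max\{0,\,1-y_if(\mathbf x_i;\mathbf W)\}.$$
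As in [10], the matrix $\mathbf W$ with rows $\mathbf w_j^\top$ is trained. The vector $\mathbf v$ is fixed, and has non-zero entries of both signs.

Let $s_j=\operatorname{sgn}(v_j)$ be the *sign* of neuron $j$, and put
$$V_s=\sum_{j:\,s_j=s}v_j^2,\qquad m=\min\{V_{+1},V_{-1}\},\qquad \pi_j=\frac{v_j^2}{V_{s_j}},\qquad \zeta=\max_j\sqrt{\pi_j}\le1.$$
For a step size $\eta>0$ and an initialization $\mathbf W^0$, define
$$R=\|\mathbf W^0\|_F+B\Big(\eta\|\mathbf v\|+\frac1{\sqrt m}\Big),\qquad M=\frac{BR}{\eta\sqrt m}. \tag{1}$$
Note that $M\ge B^2$.

In the *balanced setting*, half of the $v_j$ equal $\nu>0$, half equal $-\nu$, and $\|\mathbf w_j^0\|\le\rho$ for all $j$. There we use
$$\lambda=\eta k\nu^2,\qquad r=\rho+B\Big(\eta\nu+\frac1{k\nu}\Big),\qquad T_\star=\frac{Br}{\eta\nu}=B^2\Big(1+\frac1\lambda\Big)+\frac{B\rho}{\eta\nu}. \tag{2}$$
Since $m=k\nu^2/2$ and $\zeta=\sqrt{2/k}$, we have $\zeta R\le2r$ and $M\le2T_\star$.

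## 4 Main Results

### 4.1 Algorithm

**Algorithm 1** (Wang, Giannakis, and Chen [10]). For $t=0,1,2,\dots$:

1. Select $(\mathbf x,y)\in\mathcal S$ and compute $z_j=\mathbf x^\top\mathbf w_j^t$ for all $j$.
2. Draw independent $\epsilon_j\sim\mathcal N(0,\gamma^2)$ for the neurons with $s_j=y$, and set $\epsilon_j=0$ for the others. Let $D_j=\mathbb 1\{z_j+\epsilon_j\ge0\}$.
3. If $yf(\mathbf x;\mathbf W^t)<1$, set $\mathbf w_j^{t+1}=\mathbf w_j^t+\eta yv_jD_j\mathbf x$ for all $j$. Otherwise, leave the weights unchanged.

Neuron $j$ is *open* if $D_j=1$. An iteration with $yf(\mathbf x;\mathbf W^t)<1$ is a *margin error*. Over the whole infinite run, let $N$ be the number of margin errors and $T$ the number of non-zero updates. Then $T\le N$, and the difference counts the margin errors at which no neuron opens.

The selection in Step 1 may be cyclic, uniformly random, or adversarial. It may depend on the past, but not on current or future noise.

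### 4.2 Convergence analysis

For $\mathbf W^0=\mathbf 0$, Theorem 1 of [10] states that
$$T\le T_k^0:=\frac{k\,(\eta\|\mathbf v\|^2+2)B^2}{\eta v_{\min}^2},\qquad v_{\min}=\min_j|v_j|.$$
That paper recommends a large noise variance, but its bound does not benefit from one. Our main result quantifies the benefit.

**Theorem 1 (Width-free optimality).** *Let $\mathcal S$ be $B$-separable, and let $\mathbf v$, $\eta$, and $\mathbf W^0$ be arbitrary. Fix $K\in[1,B]$, and suppose that*
$$\gamma\ge\frac{220\,\zeta R}{\sqrt{\log(eK)}}. \tag{3}$$
*Then, with probability at least $1-e^{-M/K}$,*
$$T\le N\le238\,M.$$
*On this event, cyclic selection reaches $L_{\mathcal S}=0$ within $238M$ passes, and uniform selection almost surely reaches it in finitely many iterations.*

*In particular, in the balanced setting, $\gamma\ge440\,r/\sqrt{\log(eB)}$ gives $N\le476\,T_\star$ with probability at least $1-e^{-B}$.*

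For $\mathbf W^0=\mathbf 0$ we have $M\le T_k^0\,v_{\min}^2/(km)$. Up to the absolute constant, the gain over [10] is therefore at least a factor $k$ for every $\mathbf v$, and a factor $k^2$ in the balanced setting. The dependence on the smallest output weight disappears. We have not optimized the constants.

Condition (3) puts no upper limit on $\gamma$, so any sufficiently large value works. The parameter $K$ appears only in the analysis, where it trades noise for confidence.

The proof rests on two observations. First, as long as the weights stay near a scaled separator, strong noise opens a constant fraction of the neurons of sign $y$ on average, whereas [10] credits each update with a single neuron. A stopping argument shows that the weights do stay near it. Second, opening a neuron with a very negative input is rare, but it shrinks that neuron's weight vector by a correspondingly large amount. This compensation yields the factor $\sqrt{\log(eK)}$ in (3).

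The same potential also gives a bound with no condition on the noise.

**Proposition 1.** *Let $\chi^2=\sum_jv_j^{-2}$. For every $\gamma\ge0$ and every noise realization,*
$$T\le 2B^2\chi\|\mathbf v\|+\frac{8B^2\chi^2}{\eta}+\frac{4B\chi\|\mathbf W^0\|_F}{\eta}.$$
*In the balanced setting, $T\le8\overline T$, where*
$$\overline T:=kB^2+\frac{k^2B^2}{\lambda}+\frac{kB\rho}{\eta\nu}.$$

This lowers the term $k^2B^2$ of $T_k^0$ to $O(kB^2)$. Theorem 3 shows that no further improvement holds uniformly in $\gamma$.

### 4.3 Lower bounds

In this subsection, the dimension $d$ may depend on $B$ and $k$. The first statement is a small extension of [10, Theorem 2].

**Proposition 2.** *For any $\mathbf v$, $\eta$, $\gamma$, $B\ge1$, and $F\ge0$, there are $B$-separable data and an initialization with $\|\mathbf W^0\|_F\le F$ for which reaching zero loss takes at least*
$$\max\Big\{\frac{B^2}2,\ \frac{B^2}{2\eta m},\ \frac{BF}{\eta\sqrt m}\Big\}$$
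*non-zero updates. In the balanced setting, at least $T_\star/4$ are needed in the worst case.*

Thus the rate in Theorem 1 is optimal whenever $V_{+1}$ and $V_{-1}$ are within a constant factor of each other. We turn to the noise requirement.

**Theorem 2 (Noise threshold).** *Consider the balanced setting with $B\ge9$, $\rho\ge0$, $\gamma>0$, and cyclic selection. There are a $B$-separable set of at most $T_\star$ samples and an admissible initialization with the following property. With probability at least $1-ke^{-B/136}$, both $N$ and the number of passes needed to reach zero loss are at least*
$$\frac{T_\star}{272B}\exp\Big(\frac{r^2}{10^4\gamma^2}\Big).$$

For example, if $a>0$ and $\gamma\le r/(100\sqrt{(a+1)\log B})$, then $N\ge B^aT_\star/272$. Hence, for large $B$ and $k\le e^{B/200}$, the least noise level that guarantees $N=O(T_\star)$ with high probability is
$$\gamma=\Theta\big(r/\sqrt{\log B}\big).$$
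This holds for every step size and initialization radius, including $\mathbf W^0=\mathbf 0$.

Theorem 2 counts margin errors. Weak noise also inflates the number of non-zero updates.

**Theorem 3 (Low noise).** *Consider the balanced setting with $B\ge9$, $\rho\ge12\eta\nu$, and cyclic selection. Let $\delta\in(0,1)$, and suppose that*
$$0\le\gamma\le\frac{\rho}{17\sqrt{\log(k\overline T/\delta)}}.$$
*There are a $B$-separable set of $k$ samples and an admissible initialization for which $T\ge\overline T/104$ with probability at least $1-\delta$.*

To illustrate, take $\nu=k^{-1/2}$, $\eta=1$, and $\rho=2B/\sqrt k$, with $k$ and $1/\delta$ bounded by a fixed polynomial in $B$. The noise conditions of Theorems 1 and 3 then differ by a constant factor. Across that window, the worst-case number of updates falls from $\Theta(k^2B^2)$ to $\Theta(B^2)$.

### 4.4 Multilayer networks

Consider $H$ hidden layers of arbitrary widths:
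$$\mathbf z^1=\mathbf W\mathbf x,\qquad\mathbf z^{\ell+1}=\mathbf A^\ell\sigma(\mathbf z^\ell)\quad(1\le\ell<H),\qquad f=\mathbf v^\top\sigma(\mathbf z^H).$$
Call the network *sign-consistent* if each hidden neuron carries a fixed sign such that:

- every non-zero weight between neurons of signs $s$ and $s'$ has sign $ss'$;
- every non-zero output weight has the sign of its neuron.

Every network of Section 3 is sign-consistent.

The *gain* of a path from a first-layer neuron to the output is the product of the absolute weights along it. For first-layer neuron $j$, of sign $s_j$, let $\overline v_j$ be an upper bound on the total gain of all its paths. Let $\underline v_j\ge0$ be a lower bound on the total gain of those paths that visit only neurons of sign $s_j$. Let $\Lambda\ge1$ bound every product $\|\mathbf A^\ell\|\cdots\|\mathbf A^1\|$.

At a margin error, draw a single $\epsilon\sim\mathcal N(0,\gamma^2)$ and add it inside the indicator of every neuron of sign $y$, in all layers. With $\mathbf D^\ell$ the diagonal matrix of indicators in layer $\ell$, backpropagation gives
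$$\mathbf W^{t+1}=\mathbf W^t+\eta y\,\mathbf g\mathbf x^\top,\qquad\mathbf g=\mathbf D^1(\mathbf A^1)^\top\mathbf D^2\cdots(\mathbf A^{H-1})^\top\mathbf D^H\mathbf v. \tag{4}$$
The upper layers may be frozen. They may also be updated at margin errors by any rule that preserves the signs and the bounds above and does not see future noise.

**Theorem 4 (Any depth).** *Let $\mathcal S$ be $B$-separable and the network sign-consistent. Put $V_s=\sum_{j:s_j=s}\underline v_j^2$, assume $m=\min\{V_{+1},V_{-1}\}>0$, and define $R$ and $M$ by (1) with $\|\overline{\mathbf v}\|$ in place of $\|\mathbf v\|$. If $\gamma\ge86\Lambda R$, then the conclusions of Theorem 1 on $N$ and on reaching zero loss hold for (4) with probability at least $1-e^{-M}$.*

For instance, let each layer have $k/2$ neurons of each sign, with output weights $\pm k^{-1/2}$. Keep the weights between equal signs in $[\frac2k,\frac2k(1+\frac1H)]$ and the others in $[-\frac2{kH},0]$. One may then take $\underline v_j=k^{-1/2}$, $\overline v_j=e^2k^{-1/2}$, and $\Lambda=e^2$. From $\mathbf W^0=\mathbf 0$, this gives $N=O(B^2(1+1/\eta))$ at every width and depth. For other weights, the gains, and hence $M$, can depend on the depth.

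**Remark 1.** Some restriction on frozen upper layers is needed for an efficient guarantee. Given $\mathbf A$ and $\mathbf v$, deciding whether $\mathbf v^\top\sigma(\mathbf A\mathbf z)>0$ for some $\mathbf z$ is NP-complete [5, Theorem 18]. With $H=2$ and $\mathbf A^1=[\mathbf A,\,-\mathbf A]$, this is the question of whether a single positive sample can be fitted.

## 5 Generalization

Let $\mathcal S$ be drawn i.i.d. from a distribution $\mathcal D$ under which $\|\mathbf x\|\le1$ and $y\,\mathbf x^\top\boldsymbol\omega^*\ge1$ almost surely, with $\|\boldsymbol\omega^*\|\le B$. Fix $\mathbf W^0$ independently of $\mathcal S$, and write $\operatorname{err}(\mathbf W)=\mathbb P_{\mathcal D}(yf(\mathbf x;\mathbf W)\le0)$.

**Theorem 5 (Test error).** *Run Algorithm 1 cyclically under condition (3). With probability at least $1-2e^{-M/K}$ over the sample and the noise, it reaches a global minimum $\widehat{\mathbf W}$ satisfying*
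$$\operatorname{err}(\widehat{\mathbf W})\le\frac{1400\,M}{n}.$$
*The same holds with $K=1$ under the conditions of Theorem 4 when the upper layers are frozen.*

Consider the balanced setting with $\lambda\ge1$ and $\rho\le B\eta\nu$, so that $M\le6B^2$. Choosing $K=1$ and $B^2=\|\boldsymbol\omega^*\|^2+\log(2/\delta)$ gives, with probability at least $1-\delta$,
$$\operatorname{err}(\widehat{\mathbf W})=O\Big(\frac{\|\boldsymbol\omega^*\|^2+\log(1/\delta)}{n}\Big).$$
This is the minimax rate over all learning algorithms when $d\ge\|\boldsymbol\omega^*\|^2$; see [6, Section 2.2]. With enough noise, ReLU networks therefore need no more samples than leaky ReLU networks or linear classifiers, up to a constant.

## 6 Conclusions

Noise-injected SGD trains ReLU networks on separable data at the Perceptron rate and with optimal sample complexity. The quadratic dependence on the width belongs to the low-noise regime, and the noise needed for the optimal rate has order $r/\sqrt{\log B}$.

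Three questions remain open. We do not know whether the term $B^2\|\mathbf v\|/\sqrt m$ in $M$ is necessary for very unbalanced output weights. Theorem 3 does not cover zero initialization. Deep networks without sign consistency, with all layers trained freely, lie outside our analysis.

## References

[1] O. Bousquet, S. Hanneke, S. Moran, and N. Zhivotovskiy, "Proper learning, Helly number, and an optimal SVM bound," *COLT*, 2020.

[2] A. Brutzkus, A. Globerson, E. Malach, and S. Shalev-Shwartz, "SGD learns over-parameterized networks that provably generalize on linearly separable data," *ICLR*, 2018.

[3] Z. Chen, Y. Cao, D. Zou, and Q. Gu, "How much over-parameterization is sufficient to learn deep ReLU networks?" arXiv:1911.12360.

[4] S. Frei, Y. Cao, and Q. Gu, "Provable generalization of SGD-trained neural networks of any width in the presence of adversarial label noise," arXiv:2101.01152.

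[5] V. Froese, M. Grillo, and M. Skutella, "Complexity of injectivity and verification of ReLU neural networks," arXiv:2405.19805.

[6] S. Hanneke and A. Kontorovich, "Stable sample compression schemes: New applications and an optimal SVM margin bound," *ALT*, 2021; arXiv:2011.04586.

[7] Z. Ji and M. Telgarsky, "Polylogarithmic width suffices for gradient descent to achieve arbitrarily small test error with shallow ReLU networks," arXiv:1909.12292.

[8] K. Karhadkar, E. George, M. Murray, G. Montúfar, and D. Needell, "Benign overfitting in leaky ReLU networks with moderate input dimension," arXiv:2403.06903.

[9] A. B. Novikoff, "On convergence proofs for perceptrons," *Proc. Symp. Math. Theory Automata*, vol. 12, pp. 615–622, 1963.

[10] G. Wang, G. B. Giannakis, and J. Chen, "Learning ReLU networks on linearly separable data: Algorithm, optimality, and generalization," arXiv:1808.04685.

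[11] Q. Yang, A. Sadeghi, G. Wang, and J. Sun, "Learning two-layer ReLU networks is nearly as easy as learning linear classifiers on separable data," *IEEE Trans. Signal Process.*, 2021, doi:10.1109/TSP.2021.3094911.

## Appendix

### A. Proof of Theorem 1

Given positive numbers $c_1,\dots,c_k$, let $\mathbf U$ have rows
$$\mathbf u_j=s_j\big(c_j+\tfrac12\eta|v_j|\big)\boldsymbol\omega^*,$$
and put $\Psi_t=\|\mathbf W^t-\mathbf U\|_F^2$. At a given iteration, write $q_j=\sigma(-z_j)$.

**Lemma 1.** *At every margin error,*
$$\Psi_{t+1}-\Psi_t\le2\eta\Big(1-\sum_{j=1}^kD_j|v_j|(c_j+q_j)\Big).$$

*Proof.* Row $j$ changes the potential by
$$D_j\big(2\eta yv_jz_j-2\eta yv_j\mathbf u_j^\top\mathbf x+\eta^2v_j^2\|\mathbf x\|^2\big)\le2\eta D_j\big(yv_jz_j-|v_j|c_j\big),$$
because $yv_j\mathbf u_j^\top\mathbf x\ge|v_j|c_j+\eta v_j^2/2$ and $\|\mathbf x\|\le1$. Moreover,
$$yv_jD_jz_j\le yv_j\sigma(z_j)-D_j|v_j|q_j. \tag{5}$$
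Indeed, if $s_j=y$, then $yv_j=|v_j|$ and $D_jz_j=D_j\sigma(z_j)-D_jq_j\le\sigma(z_j)-D_jq_j$. If $s_j\ne y$, there is no noise, so $D_jz_j=\sigma(z_j)$ and $D_jq_j=0$. Summing over $j$ and using $yf<1$ proves the claim. ∎

Let $\mathcal F_t$ contain the history up to and including the selection of the sample at iteration $t$, but not that iteration's noise. Set
$$c=\frac{14R\sqrt m}{B}.$$
By (1), $c\ge14$ and $2\eta c=28R^2/M$.

**Lemma 2.** *Let $\Psi_t\ge0$ be an adapted process that changes only at margin errors, with $\Psi_0\le(21R)^2$. Suppose that at each margin error*
$$\Psi_{t+1}-\Psi_t\le2\eta(1-cX_t),\qquad0\le X_t\le K,$$
*and that $\mathbb E[X_t\mid\mathcal F_t]\ge1/4$ whenever also $\Psi_t\le(22R)^2$. Then $\mathbb P(N>238M)\le e^{-M/K}$.*

*Proof.* Let $N_t$ count the margin errors before iteration $t$, and define
$$Z_t=\frac{\Psi_t}{2\eta c}+\frac{N_t}{14},\qquad\tau=\inf\{t:Z_t>17M\}.$$
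Then $Z_0\le441M/28\le16M$. For $t<\tau$, we have $\Psi_t\le476R^2\le(22R)^2$.

Consider a margin error at a time $t<\tau$. Since $c\ge14$, we have $Z_{t+1}-Z_t\le\frac17-X_t$. Convexity gives $e^{-u}\le1-(1-e^{-1})u$ on $[0,1]$, so
$$\mathbb E[e^{-X_t/K}\mid\mathcal F_t]\le1-\frac{1-e^{-1}}{4K}\le e^{-1/(7K)}.$$
At iterations without a margin error, $Z_t$ is unchanged. Hence $\exp(Z_{t\wedge\tau}/K)$ is a non-negative supermartingale, and the maximal inequality yields
$$\mathbb P(\tau<\infty)\le e^{(16M-17M)/K}=e^{-M/K}.$$
If $\tau=\infty$, then $N_t\le14\cdot17M=238M$ for all $t$. ∎

We now verify the hypotheses of Lemma 2 for the choice $c_j=c|v_j|/V_{s_j}$.

*Initial value.* Since $\sum_jc_j^2\le2c^2/m$,
$$\sqrt{\Psi_0}\le\|\mathbf W^0\|_F+\|\mathbf U\|_F\le\|\mathbf W^0\|_F+\tfrac12B\eta\|\mathbf v\|+14\sqrt2R\le21R. \tag{6}$$

*One step.* Since $|v_j|c_j=c\pi_j$, Lemma 1 gives the required inequality with
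$$X_t=\sum_{j:\,s_j=y}\pi_jD_j\min\{K,\,1+q_j/c_j\}.$$
The weights $\pi_j$ in this sum add up to one, so $0\le X_t\le K$.

*Conditional mean.* Suppose $\Psi_t\le(22R)^2$, and let $\Gamma=44\zeta R$. If $s_j=y$, then $\mathbf u_j^\top\mathbf x>0$, and so $q_j\le\|\mathbf w_j^t-\mathbf u_j\|$. Therefore
$$\sum_{j:\,s_j=y,\ q_j>\Gamma}\pi_j\le\frac{\zeta^2\Psi_t}{\Gamma^2}\le\frac14. \tag{7}$$

Take any other neuron of sign $y$, and write $q_j=\theta\Gamma$ with $\theta\in[0,1]$. We have $c_j\le c\zeta/\sqrt m=14\zeta R/B\le\Gamma/K$. Thus
$$\min\{K,\,1+q_j/c_j\}\ge1+(K-1)\theta\ge K^\theta, \tag{8}$$
where the last step uses convexity of $\theta\mapsto K^\theta$.

The inequality $(u+w)^2/2\le u^2+w^2$ gives
$$Q(u)=\frac1{\sqrt{2\pi}}\int_0^\infty e^{-(u+w)^2/2}\,dw\ge\frac{e^{-u^2}}{2\sqrt2}. \tag{9}$$
Condition (3) reads $\gamma\ge5\Gamma/\sqrt{\log(eK)}$. Consequently,
$$\mathbb P(D_j=1\mid\mathcal F_t)\ge Q(q_j/\gamma)\ge\frac{(eK)^{-\theta^2/25}}{2\sqrt2}\ge\frac{K^{-\theta}}3. \tag{10}$$
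By (8) and (10), this neuron contributes at least $\pi_j/3$ to $\mathbb E[X_t\mid\mathcal F_t]$. With (7), the conditional mean is at least $\frac34\cdot\frac13=\frac14$. Lemma 2 now gives the bound on $N$.

*Reaching zero loss.* A cyclic pass that starts with positive loss contains a margin error, so there are at most $N$ such passes. Under uniform selection, $N<\infty$ means that the weights are eventually constant and no further margin error occurs. Almost surely every sample is selected again afterwards, so the loss is zero.

The balanced statement follows by taking $K=B$ and using $\zeta R\le2r$ and $B^2\le M\le2T_\star$. ∎

### B. Proofs of Propositions 1 and 2

*Proposition 1.* Apply Lemma 1 with $c_j=b/|v_j|$, where
$$b=2+\frac{\|\mathbf W^0\|_F/B+\eta\|\mathbf v\|/2}{\chi}.$$
A non-zero update opens at least one neuron, so it lowers $\Psi_t$ by at least $2\eta(b-1)\ge\eta b$. Other iterations leave $\Psi_t$ unchanged. Also,
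$$\sqrt{\Psi_0}\le\|\mathbf W^0\|_F+\tfrac12B\eta\|\mathbf v\|+Bb\chi\le2Bb\chi.$$
Hence $T\le4B^2\chi^2b/\eta$, which is the stated bound. In the balanced setting, substitute $\chi=\sqrt k/\nu$, $\|\mathbf v\|=\nu\sqrt k$, and $\|\mathbf W^0\|_F\le\rho\sqrt k$. ∎

*Proposition 2.* Choose the label $y$ with $V_y=m$. We give two instances and use whichever yields the larger bound.

First, take $\mathbf W^0=\mathbf 0$ and $\lfloor B^2\rfloor\ge B^2/2$ orthonormal inputs $\mathbf e_i$, all labeled $y$. They are separated by $y\sum_i\mathbf e_i$. After $p$ non-zero updates on $\mathbf e_i$, we have $yf(\mathbf e_i)\le p\eta m$, regardless of the updates on other samples. Each sample therefore needs at least $\max\{1,1/(\eta m)\}$ updates.

Second, take the single sample $(\mathbf e_1/B,y)$. Let $\mathbf w_j^0=-F|v_j|\mathbf e_1/\sqrt m$ when $s_j=y$, and $\mathbf w_j^0=\mathbf 0$ otherwise. Zero loss requires some neuron of sign $y$ to have a positive first coordinate. An update raises that coordinate by at most $\eta|v_j|/B$, so at least $BF/(\eta\sqrt m)$ updates are needed.

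In the balanced setting, take $F=\rho\sqrt{k/2}$, so that all rows have norm at most $\rho$. The bound becomes $\max\{B^2/2,\,B^2/\lambda,\,B\rho/(\eta\nu)\}\ge T_\star/4$. ∎

### C. Proof of Theorem 2

Let
$$J=\frac r{68\eta\nu}=\frac{T_\star}{68B}\ge\frac B{68}.$$
All labels will be $+1$. We first arrange that a unit-norm sample $\mathbf x^\circ$ satisfies, when it is first presented,
$$\mathbf w_j^\top\mathbf x^\circ\le-r/34=-2J\eta\nu\quad\text{for every positive neuron }j. \tag{11}$$

*Case $\rho\ge r/2$.* Use the single sample $\mathbf x^\circ=\mathbf e_0$, and initialize every row at $-\rho\mathbf e_0$. Then (11) holds.

*Case $\rho<r/2$.* Take $\mathbf W^0=\mathbf 0$, $h=\lfloor B^2/3\rfloor$, and $P=\lceil2/\lambda\rceil$. Let $\mathbf e_0,\dots,\mathbf e_h$ be orthonormal. The training set lists $P$ copies of each of $\mathbf e_1,\dots,\mathbf e_h$, followed by
$$\mathbf x^\circ=\frac1{\sqrt2}\Big(\mathbf e_0-\frac1{\sqrt h}\sum_{i=1}^h\mathbf e_i\Big).$$
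It has $hP+1\le T_\star$ samples. The vector $\boldsymbol\omega^*=(\sqrt h+\sqrt2)\mathbf e_0+\sum_{i=1}^h\mathbf e_i$ has inner product one with every sample. Since $h\ge27$, its squared norm is at most $3h\le B^2$.

From $h\ge B^2/4$ and $P\ge\frac23(1+1/\lambda)$, we obtain
$$\sqrt h\,P\ge\frac{r-\rho}{3\eta\nu}\ge\frac r{6\eta\nu}. \tag{12}$$
Each of the first $hP$ iterations is a margin error, because the output is at most $(P-1)\lambda/2<1$. In these iterations, every positive neuron has $z_j\ge0$, so it opens whenever $\epsilon_j\ge0$. By Hoeffding's inequality, it opens at least $hP/4$ times, except with probability $e^{-hP/8}\le e^{-J}$.

Each opening lowers $\mathbf w_j^\top\mathbf x^\circ$ by $\eta\nu/\sqrt{2h}$. By (12), the total decrease is at least $r/(24\sqrt2)\ge r/34$. Thus (11) holds, except with probability $(k/2)e^{-J}$. Later updates on $\mathbf e_1,\dots,\mathbf e_h$ can only lower $\mathbf w_j^\top\mathbf x^\circ$ further for a positive neuron.

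*Waiting time, in both cases.* Put $p=\exp(-r^2/(10^4\gamma^2))$ and $n_0=\lfloor J/(4p)\rfloor$. The Gaussian tail bound gives $\mathbb P(\epsilon_j\ge J\eta\nu)\le p$, since $2\cdot68^2<10^4$.

For a positive neuron $j$, let $E_j$ count how many of the first $n_0$ presentations of $\mathbf x^\circ$ have $\epsilon_j\ge J\eta\nu$. Then
$$\mathbb P(E_j>J)\le e^{-J}\big(1+(e-1)p\big)^{n_0}\le e^{-J/2}.$$
Suppose that (11) holds and that $E_j\le J$ for all positive neurons. While $\mathbf w_j^\top\mathbf x^\circ\le-J\eta\nu$, neuron $j$ can open on $\mathbf x^\circ$ only if $\epsilon_j\ge J\eta\nu$. Each such opening raises $\mathbf w_j^\top\mathbf x^\circ$ by $\eta\nu$. By induction, $\mathbf w_j^\top\mathbf x^\circ\le-J\eta\nu$ at each of the first $n_0+1$ presentations.

At all of these presentations $f(\mathbf x^\circ)\le0$, so the first $n_0+1\ge J/(4p)$ passes each contain a margin error. The total failure probability is at most $(k/2)(e^{-J}+e^{-J/2})\le ke^{-B/136}$. ∎

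### D. Proof of Theorem 3

Two nearly parallel inputs with opposite labels form a classical slow instance for the Perceptron. We build $k/2$ such pairs that share one separator, and ensure that each pair activates at most two neurons.

Let $h=k/2$ and $\mu=1/B\le1/9$. Take orthonormal vectors $\mathbf e,\mathbf p_0,\dots,\mathbf p_h,\mathbf g_0,\dots,\mathbf g_h$. For $1\le j\le h$, define
$$\mathbf a_j=\tfrac12(\mathbf g_j-\mathbf g_0),\qquad\boldsymbol\kappa_j=2\mathbf g_j+\mathbf g_0,$$
$$\mathbf x_j^+=\mathbf a_j+\mu(\mathbf e-\mathbf p_0+6\mathbf p_j),\qquad\mathbf x_j^-=\mathbf a_j+\mu(-\mathbf e-3\mathbf p_0+2\mathbf p_j).$$
Give $\mathbf x_j^\pm$ the label $\pm1$, and use the order $\mathbf x_1^+,\mathbf x_1^-,\dots,\mathbf x_h^+,\mathbf x_h^-$. The squared norms are at most $\frac12+38\mu^2\le1$, and $\boldsymbol\omega^*=B\mathbf e$ is a separator.

Put $\mathbf d_j=\mathbf x_j^+-\mathbf x_j^-=\mu(2\mathbf e+2\mathbf p_0+4\mathbf p_j)$. For $i\ne j$, the inner products are:

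| | $\mathbf x_j^+$ | $\mathbf x_j^-$ | $\mathbf x_i^+$ | $\mathbf x_i^-$ |
|---|---|---|---|---|
| $\boldsymbol\kappa_j$ | $1/2$ | $1/2$ | $-1/2$ | $-1/2$ |
| $\mathbf a_j$ | $1/2$ | $1/2$ | $1/4$ | $1/4$ |
| $\mathbf d_j$ | $24\mu^2$ | $0$ | $0$ | $-8\mu^2$ |

In addition, $\mathbf g_0^\top\mathbf x_j^\pm=-\frac12$ and $(\mathbf x_j^+)^\top\mathbf x_j^-=\frac12+14\mu^2\in[\frac12,\frac34]$.

**Claim.** For a suitable initialization, the noiseless run has at least $\overline T/(104k)$ initial passes in which every iteration is a non-zero update and every $|z_j|$ is at least $\rho/12$.

Number the passes $q=0,1,\dots$, and write $\theta_q=q\eta\nu\mu^2$.

*Case $\rho\nu<6$.* Let $\beta=\rho/6$, so that $\nu\beta<1$. Initialize positive neuron $j$ at $\beta\boldsymbol\kappa_j$, and all negative neurons at $\beta\mathbf g_0$. These rows have norm at most $\rho$.

We show by induction that, while $q\le B^2/(48\eta\nu^2)$, both $\mathbf x_j^+$ and $\mathbf x_j^-$ update positive neuron $j$ alone. Each pass then adds $\eta\nu\mathbf d_j$ to that neuron. By the table, all other neurons have input at most $-\beta/2$ on these two samples. For neuron $j$:

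- On $\mathbf x_j^+$, its input is $\beta/2+24\theta_q\ge\beta/2$, and $f=\nu\beta/2+24\nu\theta_q<1$.
- On $\mathbf x_j^-$, its input is $\beta/2+\eta\nu(\mathbf x_j^+)^\top\mathbf x_j^-\ge\beta/2$, and $f>0$.

Both iterations are therefore non-zero updates of the asserted form, and $\beta/2=\rho/12$. Since $\eta\nu^2\le\rho\nu/12<1/2$ and $\rho\nu/B<2/3$,
$$\frac{\overline T}k=\frac{B^2}{\eta\nu^2}\Big(\eta\nu^2+1+\frac{\rho\nu}B\Big)\le\frac{13}6\cdot\frac{B^2}{\eta\nu^2}.$$
The number of passes is at least $B^2/(48\eta\nu^2)\ge\overline T/(104k)$.

*Case $\rho\nu\ge6$.* Let $\beta=\rho/3$, so that $\eta\nu\le\beta/4$ and $1/\nu\le\beta/2$. Write the weights of the $j$th positive and $j$th negative neuron as $\beta\boldsymbol\kappa_j+\boldsymbol\Delta_j$ and $\beta\boldsymbol\kappa_j-\boldsymbol\Delta_j$. Initialize
$$\boldsymbol\Delta_j=-\tfrac12\eta\nu\,\mathbf a_j-\beta\mathbf e.$$
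The row norms are at most $\sqrt6\beta+\eta\nu/(2\sqrt2)\le\rho$.

Suppose that the current input $\mathbf x\in\{\mathbf x_j^+,\mathbf x_j^-\}$ satisfies $|\boldsymbol\Delta_i^\top\mathbf x|\le\beta/4$ for all $i$. Then exactly the two neurons of pair $j$ are open, and all neuron inputs have magnitude at least $\beta/4=\rho/12$. The output is $2\nu\boldsymbol\Delta_j^\top\mathbf x$, and a margin error adds $\eta\nu y\mathbf x$ to $\boldsymbol\Delta_j$.

We verify this supposition and the margin errors by induction, for all passes with
$$24\theta_q<\frac{\eta\nu}4+\beta\mu+\frac1{2\nu}. \tag{13}$$

- On $\mathbf x_j^+$, we have $\boldsymbol\Delta_j^\top\mathbf x=-\eta\nu/4-\beta\mu+24\theta_q$. This lies in $[-\beta/4,\,1/(2\nu))$, and $1/(2\nu)\le\beta/4$. Hence $f<1$.
- On $\mathbf x_j^-$, we have $\boldsymbol\Delta_j^\top\mathbf x=-\eta\nu/4+\beta\mu+\eta\nu(\mathbf x_j^+)^\top\mathbf x_j^-$. This is positive and at most $\eta\nu/2+\beta\mu\le\beta/4$. Hence $f>0$.
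- For $i\ne j$, we have $\boldsymbol\Delta_i^\top\mathbf x_j^+=-\eta\nu/8-\beta\mu\in[-\beta/4,0]$.
- For $i\ne j$, we have $\boldsymbol\Delta_i^\top\mathbf x_j^-=-\eta\nu/8+\beta\mu-8\theta_{q'}$ with $q'\in\{q,q+1\}$. This is at most $\beta/9$. By (13) and $8\mu^2\le1/10$, it is at least $-\eta\nu/3-1/(6\nu)\ge-\beta/6$.

The number of passes satisfying (13) is at least
$$\frac{B^2}{96}+\frac{B\rho}{72\eta\nu}+\frac{B^2}{48\eta\nu^2}\ge\frac{\overline T}{96k}.$$
This proves the claim, and the theorem for $\gamma=0$.

For $\gamma>0$, the noisy and noiseless runs agree for the first $\lceil\overline T/104\rceil\le\overline T$ iterations unless some noise variable has magnitude at least $\rho/12$. There are $k/2$ such variables per iteration. The probability of disagreement is therefore at most $k\overline T\exp(-\rho^2/(288\gamma^2))\le\delta$. ∎

### E. Proof of Theorem 4

Fix a margin error. Define $\boldsymbol\xi^H=\mathbf v$ and $\boldsymbol\xi^\ell=(\mathbf A^\ell)^\top\mathbf D^{\ell+1}\boldsymbol\xi^{\ell+1}$, so that $\mathbf g=\mathbf D^1\boldsymbol\xi^1$. By sign consistency, each entry of $\boldsymbol\xi^\ell$ is zero or has the sign of its neuron. The argument for (5) therefore applies in each layer, and gives
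$$y(\boldsymbol\xi^\ell)^\top\mathbf D^\ell\mathbf z^\ell\le y(\boldsymbol\xi^\ell)^\top\sigma(\mathbf z^\ell).$$
The right side equals $y(\boldsymbol\xi^{\ell+1})^\top\mathbf D^{\ell+1}\mathbf z^{\ell+1}$ for $\ell<H$, and $yf$ for $\ell=H$. Chaining these inequalities yields $y\,\mathbf g^\top\mathbf z^1\le yf<1$.

The quantity $s_jg_j=|g_j|$ is the total gain of the fully open paths from neuron $j$. Thus $|g_j|\le\overline v_j$. Let $X_t$ be the indicator that all neurons of sign $y$ are open. If $X_t=1$, then $|g_j|\ge\underline v_j$ whenever $s_j=y$.

With $c=14R\sqrt m/B$, take
$$\mathbf u_j=s_j\Big(\frac{c\,\underline v_j}{V_{s_j}}+\frac{\eta\overline v_j}2\Big)\boldsymbol\omega^*,\qquad\Psi_t=\|\mathbf W^t-\mathbf U\|_F^2.$$
Expanding the square gives
$$\Psi_{t+1}-\Psi_t\le2\eta-2\eta c\sum_j\frac{|g_j|\underline v_j}{V_{s_j}}-\eta^2\sum_j|g_j|\overline v_j+\eta^2\|\mathbf g\|^2\le2\eta(1-cX_t).$$

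As in (6), $\|\mathbf W^0\|_F+\|\mathbf U\|_F\le21R$. If $\Psi_t\le(22R)^2$, then $\|\mathbf W^t\|_F\le43R$. Every neuron input, in every layer, then has magnitude at most $43\Lambda R\le\gamma/2$. By (9),
$$\mathbb E[X_t\mid\mathcal F_t]\ge Q(1/2)>1/4.$$
Lemma 2 applies with $K=1$. All weights change only at margin errors, so zero loss follows as in Appendix A. ∎

### F. Proof of Theorem 5

Generate an infinite i.i.d. noise sequence in advance, independently of $\mathcal S$. Let the $i$th margin error use its $i$th element, applied to the neurons whose sign equals the current label. This leaves the law of the iterates unchanged.

Given the noise sequence, the cyclic algorithm is deterministic. Deleting samples that never cause a margin error changes neither the sequence of margin errors nor the final weights. We can therefore use the block argument of [1].

Let $q=\lfloor238M\rfloor$. If $n<2q$, the claimed error bound exceeds one, so assume $n\ge2q$. Partition the sample indices into $2q$ fixed blocks, each of size at least $\lfloor n/(2q)\rfloor$.

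For each union $I$ of $q$ blocks, run the algorithm on the subsequence indexed by $I$, using the same noise sequence. Let $\mathbf W_I$ be the final weights if this run makes at most $q$ margin errors, and $\mathbf W^0$ otherwise. At least $q\lfloor n/(2q)\rfloor\ge n/4$ samples lie outside $I$, and they are independent of $\mathbf W_I$.

Set
$$\varepsilon=\frac{4(q\log4+M)}n\le\frac{1400M}n.$$
There are at most $4^q$ choices of $I$. Hence the probability that some $\mathbf W_I$ has error above $\varepsilon$, yet has zero loss on all samples outside $I$, is at most $4^qe^{-\varepsilon n/4}=e^{-M}$.

By Theorem 1 or Theorem 4, the full run makes at most $q$ margin errors and reaches zero loss, except with probability $e^{-M/K}$. On that event, some $I$ contains every sample that caused a margin error. For this $I$, we have $\widehat{\mathbf W}=\mathbf W_I$, and this matrix has zero loss outside $I$. Thus $\operatorname{err}(\widehat{\mathbf W})\le\varepsilon$, except with total probability $e^{-M}+e^{-M/K}\le2e^{-M/K}$. ∎
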